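# Hierarchical Bandits in High Dimension: A Tight Lower Bound and an Exponential Gap between HOO and HCT

Claude

*Autonomous unpublished manuscript*

**Abstract** The regret bound of the High-Confidence Tree (HCT) algorithm under $(\nu,\rho)$-local smoothness applies to functions with at most $C\rho^{-dh}$ cells of depth $h$ that are $3\nu\rho^h$-optimal. We determine how far it can be improved. Take a binary partition into cells of equal measure, $\nu\le 1/2$ and $\rho\ge1/2$, and let $D=\log 2/\log(1/\rho)$ be the dimension. Suppose that $d<D$, $C\ge 2\cdot3^{D-d}$, $\delta\le1/n$, and $n/\log(1/\delta)$ is large. Then the smallest regret that can be guaranteed with probability $1-\delta$ is, up to universal constant factors,
$$\Big(3^{-(D-d)}\,C\,D^3\,\nu^d\log(1/\delta)\Big)^{\frac1{d+2}}\;n^{\frac{d+1}{d+2}}.$$
For fixed $d$, the known bound is thus too large by a factor exponential in $D$, while the factor $D^3$ is unavoidable. We also give a function on which Hierarchical Optimistic Optimization (HOO) has expected regret $O(D^{3/2}\sqrt{n\log n})$, whereas HCT has regret at least $2^{D/2-O(\sqrt D)}\sqrt{n\log n}$ for large $D$ and $n$. Both are run with the true smoothness and their standard constants.

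**Keywords** global optimization, hierarchical bandits, local smoothness, minimax lower bound, near-optimality dimension.

## Introduction

Hierarchical bandit algorithms maximize a noisy function by refining a partition of its domain where the rewards look high. HOO (Bubeck et al. 2011) and HCT (Azar et al. 2014) were first analyzed with a dissimilarity function. Grill et al. 2015 proposed to assume only that the function loses at most $\nu\rho^h$ on the depth-$h$ cell of a maximizer. Under this assumption, Shang 2017 (Theorem 11; see also Shang et al. 2019) proved that HCT has regret $O((\log(n/\delta))^{1/(d+2)}n^{(d+1)/(d+2)})$, where $d$ is the near-optimality dimension.

The exponent of $n$ in such bounds is known to be optimal (Kleinberg et al. 2008, Bubeck et al. 2011, Locatelli and Carpentier 2018). It does not involve the ambient dimension $D$, but the constant does. Shang's bound contains $C^{1/(d+2)}$, where $C\rho^{-dh}$ bounds the number of $3\nu\rho^h$-optimal cells, and the same $C$ enters the simple regret bounds of Bartlett et al. 2019. Fiegel et al. 2020 observed that $C$ is always at least of order $3^{D-d}$. For fixed $d$, these guarantees are therefore exponential in $D$ for every function. To our knowledge, no earlier result says whether this is necessary, or what the right dependence on $D$ is.

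Shang 2017 also asks which of HOO and HCT performs better. The two have the same rate in $n$, yet HOO wins most of the experiments in that report. We show that both questions depend on the constant in front of $\nu\rho^h$ when cells are counted.

**Contribution** Our results hold for binary partitions into cells of equal measure, with $\nu\le1/2$ and $\rho\ge1/2$.

(i) We prove a lower bound for all strategies and all horizons in which $C$ is replaced by $3^{-(D-d)}CD^3$. It requires $C\ge2\cdot3^{D-d}$; the class is empty for $C<3^{D-d}/2$.

(ii) We match this bound up to a universal constant when $\delta\le1/n$. For the simple regret, we match it up to logarithmic factors without knowing $(\nu,\rho)$.

(iii) We construct a function on which HCT, as specified and analyzed, is worse than HOO by a factor exponential in $D$ for all large $n$.

**Structure** Section 1 sets up the problem. Section 2 gives the lower bound, Section 3 the matching algorithms, and Section 4 the comparison of HOO with HCT. The proofs are in the appendices.

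## 1 Locally Smooth Bandit Problem

### 1.1 Problem Formulation

The arm space $\mathcal X$ carries a binary hierarchical partition $\{\mathcal P_{h,i}\}$ and a probability measure $\lambda$ with $\lambda(\mathcal P_{h,i})=2^{-h}$. We identify nodes with cells and write $h(v)$ for the depth of $v$. Logarithms are natural unless a base is shown.

At round $t$, a possibly randomized strategy picks $x_t\in\mathcal X$. It receives a reward in $[0,1]$ whose law depends only on $x_t$ and has mean $f(x_t)$. After $n$ rounds it may recommend a point $x(n)$. With $f^*=\max f$ and the gap $\Delta=f^*-f$, the cumulative and simple regrets are
$$R_n=\sum_{t=1}^n\Delta(x_t),\qquad S_n=\Delta(x(n)).$$

Throughout, $\nu\in(0,1/2]$, $\rho\in[1/2,1)$, and
$$\varepsilon_h:=\nu\rho^h,\qquad \varepsilon_\infty:=0,\qquad D:=\frac{\log2}{\log(1/\rho)}\ge1 .$$
We will often use
$$\rho^D=\frac12,\qquad \frac1{2D}\le1-\rho\le\frac{\log2}{D}.\tag{1}$$
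For example, halve the coordinates of $[0,1)^p$ in turn. A Hölder exponent $\alpha$ at the maximizer then corresponds to $\rho=2^{-\alpha/p}$ and $D=p/\alpha$.

**Assumption 1** (Local smoothness). *There is a maximizer $x^*$ such that, for every $h\ge0$, we have $\Delta\le\varepsilon_h$ on the depth-$h$ cell containing $x^*$.*

The cells containing $x^*$ are called optimal. The case $h=0$ gives $\Delta\le\nu$ everywhere. Let $\mathcal N_h(s)$ be the number of depth-$h$ cells on which $\sup f\ge f^*-s$.

**Definition 1** (Function class). *For $\kappa\ge1$, $C\ge1$ and $d\in[0,D]$, the class $\mathcal F=\mathcal F(\nu,\rho,\kappa,C,d)$ consists of the measurable $f:\mathcal X\to[0,1]$ that satisfy Assumption 1 and*
$$\mathcal N_h(\kappa\varepsilon_h)\le C\rho^{-dh}\quad\text{for all }h\ge0 .$$

Grill et al. 2015 use $\kappa=2$, and the analysis of HCT in Shang 2017 uses $\kappa=3$. Every function satisfying Assumption 1 belongs to the class with $(C,d)=(1,D)$.

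### 1.2 The Effective Constant

The minimax regret will depend on $C$ and $\kappa$ only through
$$\bar C:=C\kappa^{-(D-d)} .$$
The next lemma, proved in Appendix A, explains why. Let $g_v=\lambda(v)^{-1}\int_v\Delta\,d\lambda$ be the *mean gap* of a cell $v$.

**Lemma 2.** *Let $f\in\mathcal F$. Then $\bar C\ge1/2$, and at most $2e^3\bar C\rho^{-dh}$ cells $v$ of depth $h$ satisfy $g_v\le(1+2/D)\varepsilon_h$.*

**Definition 3** (Rate). *For $L>0$, let*
$$\theta_n(L):=\min\left\{\nu,\ \Big(\frac{\bar C\nu^dD^3L}{n}\Big)^{\frac1{d+2}},\ \Big(\frac{\nu^DD^3L}{n}\Big)^{\frac1{D+2}}\right\}.$$

The last term is the middle one for $(C,d)=(1,D)$. If $d<D$, the middle term is the smallest once $n/L$ is large enough. Since $\bar C\ge1/2$ for a nonempty class,
$$\theta_n(L)\ge\min\{\nu,\sqrt{L/(2n)}\},\qquad \theta_n(aL)\le\sqrt a\,\theta_n(L)\quad(a\ge1).\tag{2}$$

## 2 Lower Bound

### 2.1 Construction

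A *tree* is a nonempty set $\mathcal S$ of cells closed under taking ancestors. Let $\ell_{\mathcal S}(x)$ be the supremum of the depths of the cells of $\mathcal S$ that contain $x$, and put
$$f_{\mathcal S}(x):=\tfrac34-\varepsilon_{\ell_{\mathcal S}(x)}\in[\tfrac14,\tfrac34].$$
Fiegel et al. 2020 also encode hard functions by trees.

**Lemma 4.** *Suppose that $\mathcal S$ includes all the cells containing some point $z$, and has at most $\bar C\rho^{-dj}$ cells at each depth $j$. Then $f_{\mathcal S}\in\mathcal F$, with $x^*=z$ and $f^*=3/4$.*

Our reference tree $\mathcal S_0$ depends on integers $H$, $K\le2^H$ and $m=\lceil8D\rceil$. It contains the $K$ leftmost cells of depth $H$ and their ancestors. Below each of these $K$ cells, it contains a chain of $m$ successive left children.

The right siblings of these $Km$ chain nodes are called *exits*. They are pairwise disjoint and do not belong to $\mathcal S_0$. For a point $z$ in an exit, the tree $\mathcal S_z$ is obtained by adding to $\mathcal S_0$ all the cells containing $z$. The chains are decoys, and the path to the maximizer leaves one of them at an unknown depth.

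### 2.2 Analysis

Lemma 4 and the following theorem are proved in Appendix B.

**Theorem 5.** *Let $\bar C\ge2$, $n\ge1$ and $0<\delta<1/16$. For every strategy, even one that knows $n$, $\delta$ and $\mathcal F$, there is $f\in\mathcal F$ with Bernoulli rewards such that, with probability greater than $\delta$,*
$$R_n\ge2^{-14}\,n\,\theta_n(\log(1/\delta))\qquad\text{and}\qquad S_n\ge2^{-13}\,\theta_n(\log(1/\delta)).$$

Fixing $\delta$ gives lower bounds of order $n\theta_n(1)$ for $\mathbb E[R_n]$ and $\theta_n(1)$ for $\mathbb E[S_n]$.

### 2.3 Discussion

The usual construction hides a bump of height $\varepsilon$ in one of $K$ cells, and forces about $K/\varepsilon^2$ evaluations. Ours gains three factors of $D$.

One factor comes from the number of hiding places. The class limits the number of good cells at each depth separately, and $\varepsilon_h$ needs $D$ levels to halve. So $K$ decoys offer about $KD$ exits of comparable value.

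The other two come from the strength of the signal. The correct exit contains a gain of order $\varepsilon$, but this gain is reached in steps of order $\varepsilon/D$, each on half the volume of the previous step. Testing one exit takes about $D^2/\varepsilon^2$ evaluations.

*Remark 1.* Let $l(x,y)=\varepsilon_h$, where $h$ is the depth of the last cell common to $x$ and $y$. Every $f_{\mathcal S}$ is 1-Lipschitz for $l$. Theorem 5 therefore also holds under the stronger assumptions of Bubeck et al. 2011 with this dissimilarity.

## 3 Matching Upper Bounds

### 3.1 Averaged Confidence Tree

#### 3.1.1 Algorithm

We use the optimistic leaf selection of StoOO (Munos 2014) with two changes. A cell is evaluated at a fresh random point each time. It is split only when its confidence width is $D$ times smaller than its resolution.

Nodes are numbered $1,2,\dots$ in order of creation. If node $v$ has number $k$, has been pulled $T_v$ times and has empirical mean $\hat\mu_v$, set
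$$w_v=\sqrt{\frac{\log(12k^2T_v^2/\delta)}{2T_v}},\qquad U_v=\hat\mu_v+\varepsilon_{h(v)}+w_v ,$$
with $w_v=U_v=\infty$ when $T_v=0$.

> **Algorithm 1: Averaged Confidence Tree**
>
> **Input:** $\nu,\rho,\delta$. **Initialize:** the only leaf is $\mathcal X$.
>
> At each round $t$:
> 1. Select a leaf $v$ with the largest $U_v$.
> 2. If $w_v\le\varepsilon_{h(v)}/D$, replace $v$ by its two children and select the left one instead.
> 3. Draw $x_t$ from $\lambda$ conditioned on the selected leaf, and update that leaf with the reward.

#### 3.1.2 Analysis

The algorithm does not use $n$, $\kappa$, $C$ or $d$. Its guarantee is proved in Appendix C.

**Theorem 6.** *For every $f\in\mathcal F$, $n\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R_n\le313\,n\,\theta_n\big(\log(108n^4/\delta)\big).$$

Let $R^*(n,\delta)$ be the infimum of the $r$ for which some strategy ensures $\mathbb P(R_n>r)\le\delta$ for all $f\in\mathcal F$ and all reward laws. If $n>16$ and $\delta\le1/n$, then $\log(108n^4/\delta)\le7\log(1/\delta)$. Theorems 5 and 6, together with (2), give the following.

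**Corollary 7.** *If $\bar C\ge2$, $n>16$ and $\delta\le1/n$, then*
$$2^{-14}\le\frac{R^*(n,\delta)}{n\,\theta_n(\log(1/\delta))}\le830 .$$

### 3.2 Unknown Smoothness

#### 3.2.1 Algorithm

Shang 2017 studies HCT as a subroutine for optimization with unknown $(\nu,\rho)$. For that task we combine cell averages with a scheme borrowed from StroquOOL (Bartlett et al. 2019): try several precisions, then compare the winners. Pulling a cell again means evaluating a fresh $\lambda$-random point of it.

> **Algorithm 2: Averaged Beam Search**
>
> **Input:** $n$. Set $J=\lfloor\log_2n\rfloor+1$ and $N=\lfloor n/(2J^2)\rfloor$. If $N=0$, recommend any point.
> 1. For each $(W,M)\in\{1,2,4,\dots,2^{J-1}\}^2$, start from the beam $\{\mathcal X\}$ and repeat $\lfloor N/(2WM)\rfloor$ times: pull every child of a beam cell $M$ times, and keep the $W$ empirically best children (all, if there are fewer) as the new beam.
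> 2. The candidate of each run is its empirically best cell, or $\mathcal X$ if it pulled none.
> 3. Pull each candidate $N$ more times. Recommend a $\lambda$-random point of the one with the best new average.

#### 3.2.2 Analysis

**Theorem 8.** *For every class $\mathcal F$, every $f\in\mathcal F$ and $n\ge3$, Algorithm 2 satisfies $\mathbb E[S_n]\le2000\,\theta_n(\log^4n)$.*

The proof is in Appendix D. Comparing with Theorem 5, not knowing the smoothness costs no further power of $D$. The power of $\log n$ is larger than in Grill et al. 2015; the improvement concerns $C$ and $D$.

### 3.3 Discussion

For $\kappa=3$, fixed $d$ and large $n$, the explicit bound in Appendix B of Shang 2017 exceeds that of Theorem 6 by $3^{D/(d+2)}$, up to factors polynomial in $D$. For instance, when $d=0$ and $C=2\cdot3^D$, it contains the factor $3^{D/2}$, whereas $R^*(n,1/n)$ is of order $\sqrt{D^3n\log n}$. The constant $\bar C$ may itself be exponential in $D$. Theorem 5 shows that this remaining part must be paid in the worst case.

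Random sampling inside cells, combined with a condition on the measure of near-optimal points, goes back to Auer et al. 2007 in dimension one. Volumes also govern the bounds of Locatelli and Carpentier 2018 and of Potfer and Perchet 2026. What we add is to measure the volume at level $(1+2/D)\varepsilon_h$. This loses only a universal constant, whereas the level $a\varepsilon_h$ with a fixed $a>1$ loses $a^{D-d}$.

## 4 Comparison of HOO and HCT

We recall both algorithms as they appear in Shang 2017. Each gives the nodes of its tree an index $U_v$, which is infinite when $T_v=0$. It sets $B_v=\min\{U_v,\max_{v'}B_{v'}\}$, where $v'$ ranges over the children of $v$ and nodes outside the tree have $B=\infty$. Each round descends from the root, always to a child with the larger $B$-value.

**HOO** descends until it leaves the tree, adds the new node and evaluates any point in it. After round $t$,
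$$U_v=\hat\mu_v+\varepsilon_{h(v)}+\sqrt{2\log t/T_v},$$
where $T_v$ and $\hat\mu_v$ refer to all rounds whose path went through $v$.

**HCT** starts with the root and its two children, never pulls the root, and always evaluates a node at one representative point. Let
$$c^2=\frac4{1-\rho},\qquad \Lambda_t=\log\max\Big\{2,\frac{2^{\lceil\log_2t\rceil}}{(\rho/(3\nu))^{1/8}\,\delta}\Big\},\qquad \tau_h(t)=\Big\lceil\frac{c^2\Lambda_t}{\varepsilon_h^2}\Big\rceil .$$
The descent stops at the first node that is a leaf or has $T_v<\tau_{h(v)}(t)$, and pulls it. Here $T_v$ and $\hat\mu_v$ refer to pulls of $v$ itself. A leaf is expanded when a pull brings $T_v$ to its threshold. The index
$$U_v=\hat\mu_v+\varepsilon_{h(v)}+c\sqrt{\Lambda_t/T_v}$$
is recomputed after each pull of $v$, and for all nodes when $t$ is a power of two.

Our example is the *cone* $f_{\mathcal S}$, where $\mathcal S$ consists only of the cells containing a point $x^*$. It is an increasing function of the number of correct leading bits, like the LeadingOnes benchmark of evolutionary computation (see Droste et al. 2002). By Lemma 4 it belongs to the class with $d=0$ and $\bar C=1$.

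**Theorem 9.** *Run both algorithms on the cone with the true $(\nu,\rho)$, with any reward laws on $[0,1]$ and any choice of points in the cells.*

*(i) For all $n\ge2$, HOO satisfies $\mathbb E[R_n]\le20\,D^{3/2}\sqrt{n\log n}$.*

*(ii) If $D\ge9$ and $n\ge n_0(\nu,\rho,\delta)$, then with probability at least $1-1/n$, HCT satisfies*
$$R_n\ge\frac{2^{D/2}e^{-2\sqrt D}}{800}\sqrt{n\log n}.$$

The proof is in Appendix E. HCT stops sampling a node when its confidence width reaches $\varepsilon_h$, so its total bonus stays at about $2\varepsilon_h$ or more. To reject a flat suboptimal cell, it must go about $D$ levels deeper, through about $2^D$ descendants. HOO keeps updating the cell itself and can reject it as a whole.

*Remark 2.* Part (ii) concerns HCT with the constants of its analysis, and does not cover retuned versions. The separation agrees in direction with the experiments of Shang 2017, but our constants are too crude to apply in their small dimensions.

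## Conclusion

For the binary classes above, with $\bar C\ge2$, $n>16$ and $\delta\le1/n$, we determined the minimax regret up to a universal constant. In the guarantee of HCT, the constant $C$ and the power of $1-\rho$ can be replaced by $3^{-(D-d)}CD^3$, and no strategy improves the resulting rate by more than a constant factor at large horizons. An exponential loss also occurs in HCT itself, on a function where HOO avoids it.

**Future Work** For fixed $\delta$, and in expectation, our cumulative regret bounds differ by a logarithmic factor. We do not know whether HOO attains the rate of Theorem 6 on the whole class $\mathcal F$.

## Appendices

### A Proof of Lemma 2

Put $\beta=D-d$. We first show that
$$\lambda(\Delta\le s)\le2\bar C(s/\nu)^\beta\quad\text{for all }s>0.\tag{3}$$
If $s>\kappa\nu$, the right side is at least $2C>1$. Otherwise choose $h$ with $\kappa\varepsilon_{h+1}<s\le\kappa\varepsilon_h$. The cells counted by $\mathcal N_h(\kappa\varepsilon_h)$ cover $\{\Delta\le s\}$, so
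$$\lambda(\Delta\le s)\le C\rho^{-dh}2^{-h}=C\rho^{\beta h}\le C\Big(\frac{s}{\kappa\nu\rho}\Big)^\beta\le2\bar C(s/\nu)^\beta .$$
Taking $s=\nu$ gives $\bar C\ge1/2$.

Now let $s=(1+2/D)\varepsilon_h$. Let $A$ be the union of the depth-$h$ cells with $g_v\le s$, and let $a=\lambda(A)$. We have $a>0$, because $A$ contains the optimal cell. We claim that $a\le2e\bar C(s/\nu)^\beta$.

This is clear if $\beta=0$. Otherwise define $u_0$ by $2\bar C(u_0/\nu)^\beta=a$. By (3),
$$sa\ge\int_A\Delta\,d\lambda=\int_0^\infty\lambda(A\cap\{\Delta>u\})\,du\ge\int_0^{u_0}a\big(1-(u/u_0)^\beta\big)\,du=\frac{\beta\,a\,u_0}{\beta+1}.$$
Thus $u_0\le(1+1/\beta)s$, and the claim follows from $(1+1/\beta)^\beta\le e$.

Since $(1+2/D)^\beta\le e^2$, the number of cells in $A$ is $2^ha\le2e^3\bar C\rho^{-dh}$. ∎

### B Proof of the Lower Bound

**Proof of Lemma 4.** We have $f_{\mathcal S}(z)=3/4$ and $\Delta=\varepsilon_{\ell_{\mathcal S}}$. On the depth-$h$ cell of $z$ we have $\ell_{\mathcal S}\ge h$, so Assumption 1 holds.

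The values of $\Delta$ accumulate only at $0$. Hence a cell counted by $\mathcal N_h(\kappa\varepsilon_h)$ contains a point with $\Delta\le\kappa\varepsilon_h$. At this point $\ell_{\mathcal S}\ge h-k$, where $k=\min\{h,\lfloor D\log_2\kappa\rfloor\}$. So the ancestor of the cell at depth $h-k$ belongs to $\mathcal S$, and
$$\mathcal N_h(\kappa\varepsilon_h)\le2^k\bar C\rho^{-d(h-k)}=2^{k(D-d)/D}\,\bar C\rho^{-dh}\le C\rho^{-dh}.\qquad∎$$

**Proof of Theorem 5.** Write $L=\log(1/\delta)$ and $\theta=\theta_n(L)$.

**Step 1: Choice of the tree.** Let $H$ be the smallest integer with $\varepsilon_H\le\theta/8$. Since $\theta\le\nu$, we have $H\ge1$ and $\varepsilon_H>\theta/16$. Set
$$K=\min\{2^H,\lfloor\bar C\rho^{-dH}/2\rfloor\}.$$
As $\bar C\ge2$, we have $K\ge1$ and $4K\ge\min\{2^H,\bar C\rho^{-dH}\}$. The last two terms in Definition 3 give $64n\varepsilon_H^2\le D^3L\min\{\bar C\rho^{-dH},2^H\}$. Therefore
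$$n\varepsilon_H^2\le KD^3L/16.\tag{4}$$

Each tree $\mathcal S_z$ has $\lceil K2^{j-H}\rceil$ cells at depth $j\le H$, and at most $K+1$ at depth $j>H$. Since $d\le D$, both numbers are at most $1+\bar C\rho^{-dj}/2\le\bar C\rho^{-dj}$. By Lemma 4, $f_z:=f_{\mathcal S_z}$ belongs to $\mathcal F$.

Let $f_0=f_{\mathcal S_0}$. It serves only as a reference and need not belong to $\mathcal F$. Write $\mathbb P_0$ and $\mathbb P_z$ for the laws of the interaction under $f_0$ and $f_z$, with Bernoulli rewards.

**Step 2: A neglected exit.** Let $T_Z$ be the number of evaluations in an exit $Z$. The $Km$ exits are disjoint, so one of them satisfies
$$\frac{\mathbb E_0[T_Z]}n+\mathbb P_0(x(n)\in Z)\le\frac2{Km}\le\frac1{4KD}.\tag{5}$$
Fix this exit and let $\mathcal E=\{T_Z\le n/2,\ x(n)\notin Z\}$. By Markov's inequality, $\mathbb P_0(\mathcal E)\ge1/2$.

For $z\in Z$, the functions $f_z$ and $f_0$ agree outside $Z$. There the gap of $f_z$ is at least
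$$\varepsilon_{H+m}\ge\rho^{8D+1}\varepsilon_H\ge2^{-13}\theta .$$
So under $f_z$, the event $\mathcal E$ implies both inequalities of the theorem.

**Step 3: Information in one evaluation.** Let $Z$ have depth $j+1$, where $j\ge H$. Fix $x\in Z$ and draw $z$ from $\lambda(\cdot\mid Z)$. Then $\ell_{\mathcal S_0}(x)=j$, while $\ell_{\mathcal S_z}(x)=j+i$ with probability $2^{-i}$ for each $i\ge1$. In that case
$$0\le f_z(x)-f_0(x)=\varepsilon_j(1-\rho^i)\le i(1-\rho)\varepsilon_H .$$
For $q\in[1/4,3/4]$, the Bernoulli divergence satisfies
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2.$$
Using $\sum_{i\ge1}i^22^{-i}=6$ and $(1-\rho)^2\le1/(2D^2)$, we get
$$\int\mathrm{kl}(f_0(x),f_z(x))\,\lambda(dz\mid Z)\le\frac{16\varepsilon_H^2}{D^2}\quad\text{for every }x\in Z.\tag{6}$$

**Step 4: Change of measure.** We use the chain rule and the data-processing inequality, as in Garivier et al. 2019. The chain rule gives
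$$\mathrm{KL}(\mathbb P_0,\mathbb P_z)=\mathbb E_0\sum_{t=1}^n\mathrm{kl}(f_0(x_t),f_z(x_t)).$$
The law $\mathbb P_0$ does not depend on $z$. By Fubini's theorem, (6), (5) and (4), the average of this divergence over $z\in Z$ is at most
$$\frac{16\varepsilon_H^2}{D^2}\cdot\frac n{4KD}\le\frac L4 .$$
Fix $z\in Z$ with $\mathrm{KL}(\mathbb P_0,\mathbb P_z)\le L/4$. By data processing and the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,
$$\frac L4\ge\mathrm{kl}(\mathbb P_0(\mathcal E),\mathbb P_z(\mathcal E))\ge\frac12\log\frac1{\mathbb P_z(\mathcal E)}-\log2 .$$
Hence $\mathbb P_z(\mathcal E)\ge\sqrt\delta/4>\delta$. ∎

### C Regret Analysis for Algorithm 1

Let $L=\log(108n^4/\delta)$, and let $v_t$ be the leaf pulled at round $t$.

**Step 1: Confidence intervals.** Given the history at its creation, a node $v$ yields i.i.d. rewards with mean $f^*-g_v$. By Hoeffding's inequality, the event that $|\hat\mu_v-(f^*-g_v)|\le w_v$ for all nodes at all times fails with probability at most $\sum_{k,T\ge1}\delta/(6k^2T^2)\le\delta/2$. We work on this event.

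At most $2n+1\le3n$ nodes are created in $n$ rounds, so $w_v^2\le L/(2T_v)$ throughout.

**Step 2: The nodes of depth $h$.** By Assumption 1, the leaf containing $x^*$ has $U\ge f^*$. So a node $v$ of depth $h$ that is split satisfies $U_v\ge f^*$ at that time, and
$$g_v\le\varepsilon_h+2w_v\le(1+2/D)\varepsilon_h .$$
We record three facts, which also hold for the root.

- By Lemma 2 at depth $h-1$, at most $4e^3\bar C\rho^{-dh}\le81\bar C(\nu/\varepsilon_h)^d$ nodes of depth $h$ are created.
- The mean gap of a parent is the average of those of its children, which are nonnegative. So a created node of depth $h$ has $g_v\le6\varepsilon_{h-1}\le12\varepsilon_h$.
- A node is pulled only while $w_v>\varepsilon_h/D$. So $T_v\le1+LD^2/(2\varepsilon_h^2)\le LD^2/\varepsilon_h^2$.

**Step 3: Summation.** For $\varepsilon>0$, treat the depths with $\varepsilon_h\le\varepsilon$ and $\varepsilon_h>\varepsilon$ separately. By Step 2 and (1),
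$$\sum_{t=1}^ng_{v_t}\le12n\varepsilon+12\cdot81\,\bar C\nu^dLD^2\sum_{h:\,\varepsilon_h>\varepsilon}\varepsilon_h^{-(d+1)}\le12n\varepsilon+\frac{12\cdot162\,\bar C\nu^dLD^3}{\varepsilon^{d+1}}.$$
Let $\varphi=(\bar C\nu^dD^3L/n)^{1/(d+2)}$ and $\varepsilon=13\varphi$. The right side is then at most $312n\varphi$. The same argument applies with $(C,d)=(1,D)$, and $g_v\le\nu$ always. Thus $\sum_tg_{v_t}\le312n\theta_n(L)$.

Finally, $\Delta(x_t)\in[0,\nu]$ has conditional mean $g_{v_t}$. By the Azuma–Hoeffding inequality and (2), with probability at least $1-\delta/2$,
$$R_n-\sum_{t=1}^ng_{v_t}\le\min\{n\nu,\sqrt{nL/2}\}\le n\theta_n(L).$$
A union bound proves Theorem 6. ∎

### D Regret Analysis for Algorithm 2

The algorithm makes at most $2J^2N\le n$ evaluations. Let $\varphi=(\bar C\nu^dD^3\log^4n/n)^{1/(d+2)}$. It suffices to prove $\mathbb E[S_n]\le2000\varphi$, since we may also take $(C,d)=(1,D)$ and since $S_n\le\nu$.

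We may assume $600\varphi<\nu$. Then $\varphi^2\ge\log^4n/(2n)$, so $n\ge2\cdot600^2\log^4n$. As $J\le3\log n$, we get $n\ge 2J^2$ and
$$N\ge\frac{n}{4J^2}\ge\frac{n}{36\log^2n}.$$

**Step 1: One run goes deep enough.** Let $H$ be the smallest integer with $\varepsilon_H\le600\varphi$. Then $\varepsilon_H>300\varphi$ and
$$1\le H\le1+D\log_2\sqrt n\le2D\log n.$$
Put $\Lambda=\log(2n^2)\le3\log n$. Round $2e^3\bar C\rho^{-dH}$ and $\Lambda D^2/\varepsilon_H^2$ up to powers of two, $W$ and $M$ respectively. Then
$$2WMH\le\frac{1944\,\bar C\nu^dD^3\log^2n}{\varepsilon_H^{d+2}}\le\frac{1944}{300^2}\cdot\frac n{\log^2n}\le N .$$
So $(W,M)$ belongs to the grid, and its run reaches depth $H$.

**Step 2: This run keeps the optimal cells.** The algorithm computes at most $n$ averages, each from a fresh batch. With probability at least $1-1/n$, every average of $b$ rewards is within $\sqrt{\Lambda/(2b)}$ of its mean. On this event, the errors in our run are at most $\varepsilon_H/D$.

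Suppose that the optimal cell of depth $h\le H$ is pulled in this run. Any cell of that depth with an equal or better average has mean gap at most $(1+2/D)\varepsilon_h$. By Lemma 2 there are at most $W$ such cells, including the optimal one, so it stays in the beam. By induction, the optimal cell of depth $H$ is pulled. The candidate of this run therefore has mean gap at most $3\varepsilon_H\le1800\varphi$.

**Step 3: Final selection.** The last comparison adds at most $2\sqrt{\Lambda/(2N)}\le21\varphi$ to the mean gap. The failure event contributes at most $\nu/n\le\varphi$ to the expectation. This proves Theorem 8. ∎

### E Proof of Theorem 9

Let $u_j$ be the sibling of the optimal cell of depth $j+1$. The gap of the cone equals $\varepsilon_j$ everywhere on $u_j$.

**Upper bound for HOO.** We follow the argument of Bubeck et al. 2011 and keep track of $D$. For $t\ge1$, call round $t+1$ *good* if, after round $t$:

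- every visited optimal node $v$ other than the root has $\hat\mu_v\ge f^*-\varepsilon_{h(v)}-\sqrt{2\log t/T_v}$;
- every visited $u_j$ has $\hat\mu_{u_j}\le f^*-\varepsilon_j+\sqrt{2\log t/T_{u_j}}$.

These conditions involve at most $2t$ fixed nodes and $t$ values of each counter. By the Azuma–Hoeffding inequality along the visits to a node, each case fails with probability at most $t^{-4}$. Counting round 1 as bad, the expected number of bad rounds is at most $1+\sum_t2t^{-2}\le5$.

In a good round, backward induction gives $B\ge f^*$ at every optimal node below the root. Entering an already visited $u_j$ then requires $U_{u_j}\ge f^*$, hence
$$(1-\rho)\varepsilon_j\le2\sqrt{2\log n/T_{u_j}}.$$
By (1), $u_j$ is entered in at most $1+32D^2\log n/\varepsilon_j^2\le33D^2\log n/\varepsilon_j^2$ good rounds.

A round that enters no $u_j$ ends at a new optimal node. Such rounds cost at most $\sum_h\varepsilon_h\le D$ in total. So for any $\varepsilon>0$,
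$$\mathbb E[R_n]\le\frac52+D+n\varepsilon+\sum_{j:\,\varepsilon_j>\varepsilon}\frac{33D^2\log n}{\varepsilon_j}\le\frac52+D+n\varepsilon+\frac{66D^3\log n}\varepsilon .$$
Taking $\varepsilon=\sqrt{66D^3\log n/n}$ proves (i).

**Lower bound for HCT.** Put
$$\gamma=D^{-1/2}\le\frac13,\qquad Q=\Big(\frac{2(1-\gamma)}{1+\gamma}\Big)^D\ge1,\qquad y=100\sqrt{\frac{QD^3\log n}n}.$$
By (1), $4D\le c^2\le8D$. Take $n\ge8$ large enough that $y\le\nu$ and that $\frac12\log n\le\Lambda_s\le2\log n$ for all $s\in[n/4,n]$.

**Step 1: The stored indices.** Consider a round $t>n/2$ and a node $v$ of depth $h$ with $T_v\ge1$. Its index is $U_v=\hat\mu_v+\varepsilon_h+w_v$, where $w_v=c\sqrt{\Lambda_s/T_v}$ and $s\in[n/4,t]$ is the time of its last recomputation.

A node is never pulled beyond its current threshold, so $T_v\le\tau_h(s)\le(1+\gamma)c^2\Lambda_s/\varepsilon_h^2$. Thus
$$w_v\ge(1-\gamma)\varepsilon_h.\tag{7}$$

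At most $2n+2$ nodes other than the root are created. Number them in order of creation and apply Hoeffding's inequality. With probability at least $1-(2n+2)\,n\cdot2n^{-4}\ge1-1/n$, every empirical mean stays within $\sqrt{2\log n/T_v}$ of the value of $f$ at the representative point $x_v$. On this event, at all rounds $t>n/2$,
$$|\hat\mu_v-f(x_v)|\le2w_v/c\le\gamma w_v.\tag{8}$$

Choose $j$ with $y\le\varepsilon_j<2y$. Let $H>j$ be the smallest depth with $\varepsilon_H\le\gamma\varepsilon_j/3$, so that $\varepsilon_H\ge\gamma y/6$. Let $v^*$ be the optimal cell of depth $H$.

**Step 2: Suppose no strict descendant of $v^*$ is pulled after round $n/2$.** The optimal nodes of depth at most $H$ receive at most
$$\sum_{h\le H}\tau_h(n)\le\sum_{h\le H}\frac{2c^2\Lambda_n}{\varepsilon_h^2}\le\frac{64D^2\log n}{\varepsilon_H^2}\le\frac{2304D^3\log n}{y^2}\le\frac n4$$
pulls. So at least $n/4$ rounds pull a cell disjoint from $v^*$, where the gap is at least $\varepsilon_H$. Hence
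$$R_n\ge n\gamma y/24\ge\sqrt{Qn\log n}.$$

**Step 3: Suppose a strict descendant of $v^*$ is pulled at a round $t>n/2$.** The descent passed through $v^*$, so $T_{v^*}\ge\tau_H(t)$ and $w_{v^*}\le\varepsilon_H$. The $B$-values are nondecreasing along the descent, and the optimal cell of depth $j+1$ was preferred to $u_j$. With (8), this gives
$$B_{u_j}\le B_{v^*}\le U_{v^*}\le f^*+3\varepsilon_H\le f^*+\gamma\varepsilon_j .$$

The value $B_{u_j}$ is the maximum, over paths from $u_j$ to a leaf, of the smallest $U$ on the path. So every such path contains a node with $U\le f^*+\gamma\varepsilon_j$. The first such nodes on these paths form a partition of $u_j$.

Let $v$ be one of them, at depth $h$. Its index is finite, so $T_v\ge1$. Since $f(x_v)=f^*-\varepsilon_j$, (8) gives
$$\varepsilon_h+(1-\gamma)w_v\le(1+\gamma)\varepsilon_j.\tag{9}$$
By (7) and (9), $2(1-\gamma)\varepsilon_h\le(1+\gamma)\varepsilon_j$. Raising this to the power $D$ gives $2^{h-j}\ge Q$. As $u_j$ has depth $j+1$, the partition has at least $Q/2$ cells.

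Inequality (9) also gives $w_v\le2\varepsilon_j$, so
$$T_v\ge\frac{c^2\Lambda_s}{4\varepsilon_j^2}\ge\frac{D\log n}{2\varepsilon_j^2}.$$
Each of these pulls costs $\varepsilon_j<2y$. Therefore
$$R_n\ge\frac{QD\log n}{8y}=\frac1{800}\sqrt{\frac{Q\,n\log n}D}.$$

This last bound holds in both cases. Finally, $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$ and $\sqrt D\le e^{\sqrt D/2}$, so $\sqrt{Q/D}\ge2^{D/2}e^{-2\sqrt D}$. This proves (ii). ∎
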